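# Universal Dynamics of Local Voltage Control in Lossy Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local control algorithm of Zhang, Domínguez-García and Tse, each bus of a radial network integrates its own voltage error into its reactive power injection. On the linearized network model, the algorithm converges whenever the gains are small. This paper shows that on the exact AC model it can emulate arbitrary dynamics.

Fix a common R/X ratio above $1/\sqrt3$, a smooth vector field that points into a ball, and a tolerance. On every sufficiently large tree with one line leaving the substation, there are line lengths, active injections and positive gains with the following property. From an open set of initial conditions, a smooth function of the state follows the given field for all time, with velocity error below the tolerance. This includes chaos, and it persists when all gains are scaled down together. The reference profile is feasible, and the voltages stay near nominal on the high-voltage branch. All line angles stay below $\arctan(X/R)$, although the first line is close to this limit.

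The same behavior occurs in load-only networks of depth two, at a loading index that tends to 1 as R/X grows. An index below 1 throughout the reactive power range guarantees convergence at small gains, at any depth. The constructions are worst-case examples, and their size is not estimated.

## I. Introduction

Inverters for solar panels, batteries and vehicle chargers can supply reactive power, and so can help to regulate voltage. Most have no real-time link to one another. The simplest way to use them is to let each act on the voltage at its own bus.

Zhang, Domínguez-García and Tse [1] studied such an algorithm on the exact AC model. They asked when it converges and how the answer depends on topology. They gave a sufficient condition on the voltage sensitivity matrix, argued that deep networks are harder to control than shallow ones, and simulated large voltage swings on a heavily loaded feeder. What the algorithm can do when it fails to converge was left open.

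This paper shows that, in the worst case, it can do anything, and that no shape of a large feeder prevents this.

- For any common R/X ratio above $1/\sqrt3$, every sufficiently large tree with one line leaving the substation can be given lengths, injections and gains for which the algorithm emulates a prescribed smooth flow in a ball (Theorem 2).
- Depth two suffices, with no active generation. For large R/X, this happens arbitrarily close to a loading threshold below which convergence is guaranteed (Proposition 3 and Theorem 4).
- In particular, the algorithm can be chaotic for all sufficiently small step sizes (Corollary 5).

Most convergence results since [1] use the linearized model, whose sensitivity matrix is symmetric and positive definite. There, monotone local controllers with small steps converge on every radial network [2]–[5], although their equilibria may violate voltage limits [6]. For the AC model, domains of monotonicity are computed in [7], and a failure of voltage monotonicity is analyzed in [8]. Instability is known to arise from excessive gains [4] and from tap changers [9], and chaos from generator and load dynamics [10]. None of these mechanisms is present here. To our knowledge, neither chaos nor universality has been proved before for local voltage control with arbitrarily small gains.

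Universality theorems are known for competing species [11], [12] and for parabolic equations. The closest in method is that of Fiedler and Poláčik [13], who use a rank-one term to place eigenvalues on the imaginary axis and then choose the nonlinearity. In a power network the nonlinearity cannot be chosen, and our reductions leave only the square of one scalar. We also use coupling of oscillators through a common channel [14], approximation by ridge functions [15], and Foster–Cauer synthesis on a tree, as in [16].

Section II gives the model and Section III the algorithm. Section IV states the results, Section V treats some cases analytically, and Section VI concludes. The proofs are in the appendices.

## II. Model and Problem Formulation

The network is a tree with buses $0,\dots,n$, rooted at the substation, where $V_0=1$. Subtrees that meet only at bus 0 do not interact, so we assume that bus 1 is the only child of bus 0. Let $i^-$ be the parent of bus $i$, and let $T_i$ consist of $i$ and its descendants. Depth is counted in lines.

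Line $i$ joins $i$ to $i^-$ and has impedance $z_i=\ell_ie^{j\phi_i}$, with length $\ell_i>0$ and $0<\phi_i<\pi/2$. Its R/X ratio is $\cot\phi_i$. Let $s_i=P_i+jQ_i$ be the injection at bus $i$, let $v_i=|V_i|^2$, and let $S_i$ be the power that bus $i$ sends into line $i$. The exact power flow equations are [17]

$$S_i=s_i+\sum_{k:\,k^-=i}\left(S_k-z_k\frac{|S_k|^2}{v_k}\right),\tag{1a}$$

$$v_i=v_{i^-}+2\operatorname{Re}(\bar z_iS_i)-\ell_i^2\frac{|S_i|^2}{v_i}.\tag{1b}$$

The angle $\theta_i$ by which $V_i$ lags $V_{i^-}$ satisfies

$$\sqrt{v_iv_{i^-}}\;e^{j(\phi_i-\theta_i)}=v_ie^{j\phi_i}-\ell_iS_i.\tag{2}$$

The angle condition of [1] reads $|\theta_i|\le\phi_i$.

The active injections $\mathbf p$ are fixed. The reactive injections $\mathbf q$ range over a compact box $\mathcal Q$. The goal is the flat reference profile $\mathbf v=\mathbf 1$, where $\mathbf v=(v_1,\dots,v_n)$.

### A. The High-Voltage Solution

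Equations (1) can have several solutions. The *high-voltage solution* is the one reached from the no-load state by scaling all injections from zero to their full values, with the Jacobian of (1) nonsingular throughout. Where it exists it is smooth in $\mathbf q$, and we denote it by $\mathbf v(\mathbf q)$.

## III. Local Control Algorithm

Let $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$ contain positive gains, and let $\gamma>0$ be a common step size. The algorithm of [1], with projection $\Pi$ onto $\mathcal Q$ added, is

$$\mathbf q[t+1]=\Pi\big(\mathbf q[t]+\gamma\,U(\mathbf q[t])\big),\qquad U(\mathbf q)=-\mathbf D\big(\mathbf v(\mathbf q)-\mathbf 1\big).\tag{3}$$

The projection is never active on the trajectories constructed below, so they are also trajectories of the original algorithm.

## IV. Convergence and Universality of the Local Control Algorithm

We address two questions:

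1. Which topologies restrict the behavior of (3)?
2. How much loading is needed before complicated behavior becomes possible?

We first define what it means for one system to reproduce another.

### A. Emulation of a Vector Field

Let $\mathcal W$ be the closed unit ball of $\mathbb R^N$. A smooth vector field $f$ is *admissible* if $w^Tf(w)<0$ on the boundary of $\mathcal W$. After rescaling, any smooth field on $\mathbb R^N$ agrees on a given compact set with an admissible one.

**Definition 1.** A *trap* for a continuous vector field $U$ is a compact set $\mathcal K=\{x\in O: g_1(x)\le0,\dots,g_r(x)\le0\}$, with $O$ open and each $g_i$ smooth, such that $\nabla g_i^TU<0$ at every point of $\mathcal K$ where $g_i=0$.

The field $U$ *$\varepsilon$-emulates* $f$ on $\mathcal K$ if there are a smooth map $\pi:O\to\mathbb R^N$ with $\pi(\mathcal K)=\mathcal W$, a continuous right inverse $\iota:\mathcal W\to\mathcal K$ of $\pi$, and a constant $\tau>0$, such that

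$$\big\|\tau^{-1}\,\partial\pi(x)\,U(x)-f(\pi(x))\big\|<\varepsilon\qquad\text{for all }x\in\mathcal K .\tag{4}$$

Emulation is preserved by changes of coordinates and by multiplying $U$ by a positive constant. Since the inequalities are strict, it is also preserved by perturbations of $U$ that are uniformly small on $\mathcal K$.

**Definition 2.** A network with data $(z,\mathbf p,\mathbf D,\mathcal Q)$ *$\varepsilon$-realizes* $f$ if:

- (a) for every $\mathbf q\in\mathcal Q$ the high-voltage solution exists, with $|v_i-1|<\varepsilon$ and $|\theta_i|<\phi_i$ for all $i$;
- (b) some interior point $\mathbf q^\circ$ of $\mathcal Q$ has $\mathbf v(\mathbf q^\circ)=\mathbf 1$;
- (c) the field $U$ in (3) $\varepsilon$-emulates $f$ on a trap $\mathcal K\subset\operatorname{int}\mathcal Q$ that contains no zero of $U$.

**Lemma 1.** *Suppose a network $\varepsilon$-realizes $f$. Then $\mathcal K$ has nonempty interior. For every sufficiently small $\gamma>0$, each trajectory of (3) that starts in $\mathcal K$ stays there, its voltage error is bounded away from zero, and $w[t]=\pi(\mathbf q[t])$ satisfies*

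$$w[t+1]=w[t]+\gamma\tau\big(f(w[t])+e[t]\big),\qquad\|e[t]\|<\varepsilon\quad\text{for all }t\ge0.\tag{5}$$

Thus the network integrates $\dot w=f(w)$ forever, from any desired $w[0]\in\mathcal W$. By Gronwall's inequality, on any window of fixed length in the time $\gamma\tau t$, it stays within $O(\varepsilon+\gamma\tau)$ of a true solution.

### B. Effects of Topology

**Theorem 2.** *Let $f$ be admissible, $\varepsilon>0$ and $0<\phi<\pi/3$. There is an $n_0$ such that every tree with $n\ge n_0$ can be given lengths, active injections, positive gains and reactive limits for which it $\varepsilon$-realizes $f$, with $\phi_i=\phi$ on every line. Moreover, $|\theta_i|<\varepsilon\phi_i$ throughout $\mathcal Q$ for every $i\ne1$.*

*If $\phi_1$ may instead be chosen small, the same holds for any $0<\phi<\pi/2$ on the other lines, and then $|\theta_i|<\varepsilon\phi_i$ on every line.*

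The injections in Theorem 2 may include generation. The first part covers the ratio R/X $=1$ considered in [1, Lemma 3]. In the second part no line is near its angle limit, at the price of one nearly resistive line.

The mechanism is as follows. When $\theta_1$ is close to $\phi_1$, reactive power sent through line 1 has almost no first-order effect on $v_1$. The active losses that it causes on the other lines then matter just as much. These losses act as a state feedback whose coefficients are set by the loads, and which can place the closed-loop poles anywhere. The second-order effect on line 1 couples the resulting oscillations.

A star centered at the substation is different, because it splits into scalar problems. For small $\gamma$ each update is then a nondecreasing map of an interval, so every trajectory converges. Once many buses share one line, however, Theorem 2 applies equally to a path, a binary tree and a hub with leaves.

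### C. Effects of Loading

Define the symmetric susceptance matrix $\mathbf B$ by

$$\xi^T\mathbf B\xi=\sum_i\frac{\sin\phi_i}{\ell_i}(\xi_i-\xi_{i^-})^2,\qquad \xi_0=0.$$

The *loading index* $\Lambda(\mathbf q)$ is the largest eigenvalue of $\mathbf B^{-1}\operatorname{diag}(|s_i|/v_i)$. It is an apparent-power version of the reciprocal of the generalized short-circuit ratio [18]. The next result is a monotonicity argument in the spirit of [7], included to locate the threshold.

**Proposition 3.** *Suppose that the high-voltage solution exists and $\Lambda(\mathbf q)<1$ for all $\mathbf q\in\mathcal Q$. Then, for any positive gains and all sufficiently small $\gamma$, (3) has a unique fixed point and converges to it from every point of $\mathcal Q$. If the reference profile is attainable in $\mathcal Q$, the fixed point attains it.*

Depth enters this condition only through $\Lambda$. The next theorem shows what can happen just above it.

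**Theorem 4.** *Let $f$ be admissible, $\varepsilon>0$ and $0<\phi<\pi/3$. There is a network of depth two, with $\phi_i=\phi$ and $P_i\le0$ for all $i$, that $\varepsilon$-realizes $f$ and satisfies*

$$\Lambda(\mathbf q)<\sec(\phi/2)+\varepsilon\qquad\text{for all }\mathbf q\in\mathcal Q.$$

Since $\sec(\phi/2)\to1$ as $\phi\to0$, the constant 1 in Proposition 3 is the best possible over all R/X ratios. Any larger constant admits networks that emulate every admissible field.

**Remark.** Property (c) survives small changes in impedances, loads, references and gains. It also survives replacing $\mathbf v-\mathbf 1$ in (3) by $\mathbf v-\mathbf 1+\eta\mathbf q$ with $\eta>0$ small. The phenomenon therefore occurs on an open set of parameters, and also for incremental droop control with sufficiently steep curves. $\square$

## V. Case Studies

The cases below are analytical.

*A three-bus line.* For the path $0$–$1$–$2$, one instance of the limit model (11) of Appendix B is

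$$\dot x_1=-u,\qquad \dot x_2=-u-x_2,\qquad u=(x_1+x_2)-\alpha x_2-(x_1+x_2)^2 .$$

Here $x$ and $u$ are the scaled deviations of $\mathbf q$ and $v_1$. The term $\alpha x_2$ represents the change in the loss on line 2, and $\alpha$ is proportional to the load at bus 2. The characteristic polynomial at the origin is $s^2+(3-\alpha)s+1$, so an oscillatory instability sets in at $\alpha=3$. Reducing $\gamma$ cannot remove it.

*Size of the loads.* The loaded lines in Theorem 4 operate near $\theta_i=\phi$. Table I gives their limiting powers in units of the line's short-circuit power $1/\ell_i$.

**Table I.** Limiting operating point of a loaded line in Theorem 4.

| R/X | $\phi$ | Load $1-\cos\phi$ | Reactive support $\sin\phi$ | Index $\sec(\phi/2)$ |
|---|---|---|---|---|
| 1 | 45.0° | 0.293 | 0.707 | 1.082 |
| 2 | 26.6° | 0.106 | 0.447 | 1.027 |
| 5 | 11.3° | 0.019 | 0.196 | 1.005 |
| 10 | 5.7° | 0.005 | 0.100 | 1.001 |

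*Chaos.* Choosing a field $f$ that contains a horseshoe gives the following.

**Corollary 5.** *The networks in Theorems 2 and 4 can be chosen so that (3) has positive topological entropy on $\mathcal K$ for every sufficiently small $\gamma>0$.*

On the same networks, with the same gains and small $\gamma$, the linearized model predicts global convergence.

## VI. Conclusion

Under exact AC power flow, local integral voltage control with small gains can emulate any admissible vector field. For uniform R/X above $1/\sqrt3$, this is possible on every large tree whose buses share the first line. A feasible reference, near-nominal voltages, the angle condition and bounded depth therefore cannot, even together, support a general convergence theorem. A bound on the loading index can, and its sharp value over all R/X ratios is 1.

These are existence results. They use finely tuned, unequal gains, and some line has $\phi_i-\theta_i$ small. They give no estimate of $n_0$ and do not show that typical feeders are chaotic. Universality for uniform R/X at most $1/\sqrt3$ remains open.

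## Appendix A: Proofs of Lemma 1 and Proposition 3

*Proof of Lemma 1.* By compactness there is a $\delta>0$ such that $\nabla g_i^TU\le-\delta$ at all points of $\mathcal K$ where $g_i\ge-\delta$. Taylor's theorem then gives $g_i(\mathbf q+\gamma U(\mathbf q))<0$ for all $i$, all $\mathbf q\in\mathcal K$ and all small $\gamma$. So the unprojected update maps $\mathcal K$ into its interior. Taylor's theorem for $\pi$, together with (4), gives (5). Finally, $U$ has no zero on the compact set $\mathcal K$, so $\|\mathbf v-\mathbf 1\|$ is bounded below there. $\blacksquare$

*Proof of Proposition 3.* Let $u_i=\log|V_i|$, and let $I_i$ be the injected current. Consider a variation with $ds_i=j\,dQ_i$. Since $dV_0=0$,

$$\sum_i dV_i\,\overline{dI_i}=\sum_i\frac{|dV_i-dV_{i^-}|^2}{\bar z_i}.$$

Differentiating $s_i=V_i\bar I_i$ gives $dV_i\,\overline{dI_i}=(dV_i/V_i)\,ds_i-s_i(dV_i/V_i)^2$. Taking imaginary parts,

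$$d\mathbf q^Td\mathbf u=dV^H\mathbf B\,dV+\operatorname{Im}\sum_i s_i\Big(\frac{dV_i}{V_i}\Big)^2\ge(1-\Lambda)\,dV^H\mathbf B\,dV.$$

This is positive for $d\mathbf q\ne0$. Since $\mathcal Q$ is compact and convex, $\mathbf u$ is Lipschitz and, for some $c>0$,

$$(\mathbf q'-\mathbf q)^T\big(\mathbf u(\mathbf q')-\mathbf u(\mathbf q)\big)\ge c\|\mathbf q'-\mathbf q\|^2.\tag{6}$$

Let $m_i(Q,u)$ be $\gamma d_i(e^{2u}-1)$ clipped to $[Q-Q_i^{\max},\,Q-Q_i^{\min}]$. The update is $Q_i^+=Q_i-m_i(Q_i,u_i)$. Put $E_i(Q,u)=\int_0^um_i(Q,u')\,du'\ge0$. With a constant $C$ independent of $\gamma$,

$$E_i(Q_i,u_i^+)-E_i(Q_i,u_i)\le-(Q_i^+-Q_i)(u_i^+-u_i)+C\gamma(u_i^+-u_i)^2.$$

If $u_iu_i^+>0$, the step tightens the relevant clipping bound, so $E_i(Q_i^+,u_i^+)\le E_i(Q_i,u_i^+)$. Otherwise $E_i(Q_i^+,u_i^+)\le C\gamma(u_i^+)^2\le C\gamma(u_i^+-u_i)^2$.

By (6), for small $\gamma$ the sum $\sum_iE_i$ therefore falls by at least $\frac c2\|\mathbf q^+-\mathbf q\|^2$ per step. The steps tend to zero, so every limit point is a fixed point. Fixed points satisfy $(\mathbf q'-\mathbf q)^T\mathbf u(\mathbf q)\ge0$ for all $\mathbf q'\in\mathcal Q$, and by (6) there is only one. Any point with $\mathbf v=\mathbf 1$ is a fixed point. $\blacksquare$

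## Appendix B: Proofs of Theorems 2 and 4

Both proofs reduce the network to a linear system in feedback with one square,

$$\dot x=\mathbf Ax+\mathbf b\,(\mathbf c^Tx)^2,\qquad G(s)=\mathbf c^T(s\mathbf I-\mathbf A)^{-1}\mathbf b.\tag{7}$$

The following theorem says that finitely many poles and residues of $G$ suffice to program such a system.

**Theorem 6.** *Let $f$ be admissible and $\varepsilon>0$. There are distinct $\omega_1,\dots,\omega_m>0$, real numbers $\mu_\nu$, complex numbers $r_\nu$ and a $\delta>0$ with the following property. Put*

$$\Omega_\kappa(s)=\prod_\nu\big((s-\kappa\mu_\nu)^2+\omega_\nu^2\big).$$

*Let $(\mathbf A,\mathbf b,\mathbf c)$ be real and depend continuously on small $\kappa\ge0$. Suppose that:*

- *$\det(s\mathbf I-\mathbf A)=\chi(s)\Omega_\kappa(s)$, where $\chi$ is a fixed polynomial with distinct negative roots;*
- *at $\kappa=0$, the residue of $G$ at each $j\omega_\nu$ is nonzero and differs from $r_\nu$ by less than $\delta$.*

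*Then for all small $\kappa>0$, system (7) $\varepsilon$-emulates $f$ on a trap that contains no equilibrium and shrinks to the origin as $\kappa\to0$.*

Theorem 6 is proved in part D. We first use it to prove Theorems 2 and 4.

### A. Preliminaries

In the networks below, the residues must be set by a polynomial whose roots are real and negative. This is no restriction.

**Lemma 7.** *Let distinct $\omega_1,\dots,\omega_m>0$, complex $r_\nu$ and $\delta>0$ be given. For every sufficiently large $n$ there are monic real polynomials $a$ and $\chi$, of degrees $n-1$ and $n-2m$, such that $a\chi$ has distinct negative roots and the residue of $a/(\chi\Omega_0)$ at each $j\omega_\nu$ is nonzero and differs from $r_\nu$ by less than $\delta$.*

*Proof.* We may assume $r_\nu\ne0$. Choose $\zeta_\nu$ with

$$e^{\zeta_\nu}=r_\nu\,\Omega_0'(j\omega_\nu)/(j\omega_\nu+1)^{2m-1}.$$

A real rational function $\sum_{i=1}^{2m}t_i/(s+i)$ that vanishes at every $j\omega_\nu$ has $2m$ zeros, and so vanishes identically. By counting dimensions, there are real $t_i$ for which it takes the values $\zeta_\nu$. Put

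$$a=(s+1)^{2m-1}\prod_i(s+i+t_i/K)^K,\qquad \chi=\prod_i(s+i)^K.$$

As $K\to\infty$ the residues tend to $r_\nu$. Fix a large $K$. Multiply $a$ and $\chi$ by a common power of $s+1$ to reach any larger degree, and perturb the roots to make them distinct. $\blacksquare$

We next record three facts about a line. With $\sigma_i=\ell_iS_i$, equation (1b) is the quadratic

$$v_i^2-\big(v_{i^-}+2\operatorname{Re}(e^{-j\phi_i}\sigma_i)\big)v_i+|\sigma_i|^2=0.\tag{8}$$

First, any choice of angles $\theta_i^\circ$ defines a *flat state*, with $\mathbf v=\mathbf 1$ and

$$\sigma_i^\circ=e^{j\phi_i}-e^{j(\phi_i-\theta_i^\circ)}.\tag{9}$$

Its injections $\mathbf p+j\mathbf q^\circ$ are given by (1a).

Second, let $\Delta$ denote deviation from a flat state. Expanding (8) gives the exact identity

$$\begin{aligned}(2\cos\theta_i^\circ-1)\Delta v_i={}&\Delta v_{i^-}+2\operatorname{Re}\big(e^{-j(\phi_i-\theta_i^\circ)}\Delta\sigma_i\big)-|\Delta\sigma_i|^2\\&-\Delta v_i\big(\Delta v_i-\Delta v_{i^-}-2\operatorname{Re}(e^{-j\phi_i}\Delta\sigma_i)\big).\end{aligned}\tag{10}$$

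Third, *if $\phi_i=\phi<\pi/3$, the flat state of a single line with $\theta_i^\circ=\phi$ is its high-voltage solution.* To see this, take $v_{i^-}=1$ and $\sigma_i=t(e^{j\phi}-1)$ with $0\le t\le1$. The roots of (8) are positive and distinct when

$$1+4t\sin^2(\phi/2)-4t\sin(\phi/2)>0.$$

The left side is affine in $t$ and positive at both ends. At $t=1$ the roots are $1$ and $4\sin^2(\phi/2)<1$.

### B. Proof of Theorem 2

For $x\in\mathbb R^n$ put $F_k=\sum_{i\in T_k}x_i$ and $y=F_1=\mathbf 1^Tx$. Given $X_2,\dots,X_n>0$, define the matrix $\mathbf X$ by

$$(\mathbf Xx)_i=\sum_{k\ne1:\ i\in T_k}X_kF_k.$$

We will obtain, as a limit of the AC model, the system

$$\dot x=-\mathbf D\big(\mathbf Xx+\mathbf 1(\beta^Tx-y^2)\big).\tag{11}$$

It has the form (7), with $\mathbf b=\mathbf D\mathbf 1$, $\mathbf c=\mathbf 1$ and $\mathbf A=-\mathbf{DX}-\mathbf b\beta^T$.

**Lemma 8.** *Let $Y(s)=\sum_{i=1}^nk_i/(s+\lambda_i)$, with all $k_i>0$ and $0=\lambda_1<\dots<\lambda_n$. On any tree with buses $1,\dots,n$ rooted at bus 1, there are positive $d_i$ and $X_k$ such that $\mathbf 1^T(s\mathbf I+\mathbf{DX})^{-1}\mathbf D\mathbf 1=Y(s)$.*

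*Proof.* Consider the equations $sx_i=-d_iu_i$ and $u_k=u_{k^-}+X_kF_k$ for $k\ge2$. Eliminating from the leaves gives $F_i=-Y_iu_i$, where

$$Y_i=\frac{d_i}{s}+\sum_{k:\,k^-=i}\frac1{X_k+1/Y_k}.$$

The transfer function in the statement is $Y_1$.

We argue by induction on $n$. Set $d_1=k_1$, and divide the other terms of $Y$ among the children of bus 1, giving $|T_k|$ terms to child $k$. If these terms sum to $W(s)$, set

$$X_k=\frac1{W(0)},\qquad Y_k=\frac{W(0)\,W}{W(0)-W}.$$

Then $1/(X_k+1/Y_k)=W$. Between consecutive poles on the real axis, $W$ decreases from $+\infty$ to $-\infty$. Hence $Y_k$ has exactly $|T_k|$ poles, all simple: one at zero and one in each of these intervals. Its residues are $-W(0)^2/W'>0$, and it vanishes at infinity. The induction hypothesis therefore applies to $Y_k$ on $T_k$. $\blacksquare$

*Step 1: Programming (11).* Take the data of Theorem 6, and take $a$ and $\chi$ from Lemma 7. This determines $n_0$. Choose $0=\lambda_1<\dots<\lambda_n$ so that the roots of $a$ strictly interlace the points $-\lambda_i$. Then $Y=a/\prod_i(s+\lambda_i)$ has positive residues, and Lemma 8 realizes it on the given tree.

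Since $Y$ has $n$ poles, the pair $(-\mathbf{DX},\mathbf b)$ is controllable. By pole placement there is a $\beta$, continuous in $\kappa$, with $\det(s\mathbf I-\mathbf A)=\chi\Omega_\kappa$. State feedback leaves the numerator unchanged, so $G=a/(\chi\Omega_\kappa)$. Theorem 6 now applies to (11).

The first column of $\mathbf X$ is zero, so the first column of $\mathbf A$ is $-\beta_1\mathbf b$. Hence $\beta_1=1/G(0)$, which has a positive limit as $\kappa\to0$. Fix $\kappa$ so small that the trap lies in a cube $(-\varrho,\varrho)^n$ with $n\varrho<\min(\varepsilon,1)\,\beta_1/2$.

*Step 2: The network.* The $F_k$ are linear coordinates on $\mathbb R^n$, so we can define $\vartheta_1,\dots,\vartheta_n$ by

$$\beta^Tx=2\vartheta_1F_1-4\cos^2\!\phi\sum_{k\ge2}\vartheta_kF_k.\tag{12}$$

In particular $\vartheta_1=\beta_1/2>0$.

Let $h>0$ be small. On line 1 take $\ell_1=1$ and $\phi_1-\theta_1^\circ=h\vartheta_1$, in one of two ways:

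- For the first part of the theorem, take $\phi_1=\phi$ and put $C=2\cos\phi-1$.
- For the second part, take $\theta_1^\circ=0$ and put $C=1$.

On the other lines take

$$\ell_k=\frac{hX_k}{2C\sin\phi},\qquad\theta_k^\circ=h\vartheta_k.$$

Let $\mathbf p+j\mathbf q^\circ$ be the injections of this flat state. Write $\mathbf q=\mathbf q^\circ+hx$, and let $\mathcal Q$ correspond to $x\in[-\varrho,\varrho]^n$. All estimates below are uniform on this cube.

By (9), the flows $S_k^\circ$ and the injections extend smoothly to $h=0$. At $h=0$ the lines $k\ge2$ have zero impedance, so (1) reduces to the single line 1, with $S_1=e^{j\phi}-1$ or $S_1=0$. By the third fact in part A, the Jacobian is nonsingular along the path from no load, and this path ends at the flat state.

The implicit function theorem and compactness of the path now show that, for small $h$, the high-voltage solution exists on $\mathcal Q$. It equals the flat state at $\mathbf q^\circ$, and $\Delta S_k,\Delta v_k=O(h)$.

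*Step 3: Expansion.* Since $z_k=O(h)$ for $k\ge2$, (1a) gives $\Delta S_k=jhF_k+O(h^2)$ for every $k$. Applying (10) from the root outward gives $\Delta v_k=O(h^2)$ for every $k$, and then

$$\Delta v_k=\Delta v_{k^-}+h^2X_kF_k/C+O(h^3),\qquad k\ge2.$$

By (9), $\ell_k\operatorname{Im}S_k^\circ=h\vartheta_k\cos\phi+O(h^2)$ for $k\ge2$. The active loss on line $k$ therefore changes by

$$2\ell_k\cos\phi\,(\operatorname{Im}S_k^\circ)\,hF_k+O(h^3)=2h^2\cos^2\!\phi\;\vartheta_kF_k+O(h^3).$$

The sum of these changes is $-\operatorname{Re}\Delta S_1$. Equation (10) for line 1, together with (12), gives

$$C\Delta v_1=2\operatorname{Re}\Delta S_1+2h^2\vartheta_1y-h^2y^2+O(h^3)=h^2(\beta^Tx-y^2)+O(h^3).$$

Consequently,

$$\mathbf v-\mathbf 1=\frac{h^2}{C}\big(\mathbf Xx+\mathbf 1(\beta^Tx-y^2)\big)+O(h^3).$$

In the coordinates $x$, the field $U$ is $h/C$ times a field that converges uniformly to (11). This proves (c) of Definition 2 for small $h$. Property (b) holds by construction, and $\mathbf v\to\mathbf 1$ uniformly.

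It remains to check the angles. By (2), $\theta_k=O(h)$ for $k\ge2$, and

$$\phi_1-\theta_1=h(\vartheta_1-y)+O(h^2).$$

Since $|y|\le n\varrho<\vartheta_1$, we get $|\theta_1|<\phi_1$, which completes (a). In the second part $\phi_1=h\vartheta_1$ and $\theta_1=hy+O(h^2)$, so $|\theta_1|<\varepsilon\phi_1$. $\blacksquare$

### C. Proof of Theorem 4

Let buses $2,\dots,n$ be leaves attached to bus 1. The limit system will now be

$$\dot\xi_i=-\lambda_i\xi_i-\beta_i\big(\mathbf 1^T\xi-1_{\{i=n\}}\,\xi_n^2\big),\tag{13}$$

subject to $\lambda_1=0$, $\lambda_i>0$ for $i\ge2$, all $\beta_i\ne0$, and $\beta_1>0>\beta_n$.

*Step 1: Programming (13).* This system has the form (7) with $\mathbf c^T\xi=\xi_n$. Put $J(s)=1+\sum_i\beta_i/(s+\lambda_i)$. The formulas for a rank-one update give

$$\det(s\mathbf I-\mathbf A)=J(s)\prod_i(s+\lambda_i),\qquad G(s)=\frac{\beta_n}{s+\lambda_n}-\frac{\beta_n^2}{(s+\lambda_n)^2J(s)}.$$

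Take the data of Theorem 6. Apply Lemma 7 with $n-1$ in place of $n$, with targets $-2r_\nu/(j\omega_\nu)$, and with tolerance $\delta/\max_\nu\omega_\nu$. For large $L$, define the $\lambda_i$ and $\beta_i$ by the partial fraction expansion of

$$J(s)=\frac{(s+L/2)\,\chi(s)\,\Omega_\kappa(s)}{s\,(s+L)\,a(s)},\qquad\lambda_1=0,\quad\lambda_n=L.$$

There is no cancellation, so every $\beta_i\ne0$, and clearly $\beta_1>0$.

At $\kappa=0$ and as $L\to\infty$, we have $\beta_n\sim-L/2$. The residue of $G$ at $j\omega_\nu$ then tends to $-j\omega_\nu/2$ times that of $a/(\chi\Omega_0)$. So for a fixed large $L$, the sign constraints hold for small $\kappa$, and Theorem 6 applies with $(s+L/2)\chi$ in place of $\chi$.

*Step 2: The network.* Put $C=2\cos\phi-1$ and $\ell_1=1$. Choose the leaves as follows.

- If $\beta_i>0$, take $\ell_i=\lambda_i/\beta_i$ and $\theta_i^\circ=0$.
- If $\beta_i<0$, put $\vartheta_i=\lambda_i\sin\phi/|\beta_i|$ and take $\theta_i^\circ=\phi-\vartheta_i/\ell_i$. Here $\ell_i=h^{-1}$ for $i\ne n$, and $\ell_n=h^{-2}$.

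By (9), leaves of the first kind are unloaded. Leaves of the second kind have $P_i<0$ and draw power $O(h)$. Choose $\theta_1^\circ=O(h)$ so that $P_1=0$. This is possible because the real part of (9) has derivative $-\sin\phi\ne0$ at angle zero.

Set $d_i=\beta_i/(2\sin\phi)$ if $\beta_i>0$, and $d_i=C|\beta_i|/(2\sin\phi)$ otherwise. Write

$$\mathbf q=\mathbf q^\circ+h^4x,\qquad x_i=2\sin\phi\,\operatorname{sgn}(\beta_i)\,\xi_i.$$

Fix $\kappa$ so small that the trap lies in a cube $x\in(-\varrho,\varrho)^n$ with $\varrho<\vartheta_n$. Let $\mathcal Q$ correspond to the closed cube.

Let $\mathcal V(v_{i^-},\sigma_i)$ be the larger root of (8). By part A it is smooth near $(1,t(e^{j\phi}-1))$ for $0\le t\le1$. Eliminating the leaves gives

$$v_1=\mathcal V(1,S_1),\qquad S_1=s_1+\sum_{i\ge2}\frac1{\ell_i}\left(\sigma_i-\frac{e^{j\phi}|\sigma_i|^2}{\mathcal V(v_1,\sigma_i)}\right),\qquad \sigma_i=\ell_is_i.$$

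Along the path from no load, $S_1$ and $\partial S_1/\partial v_1$ are $O(h)$ for $v_1$ near 1. The equation for $v_1$ is therefore a contraction there. So the high-voltage solution exists on $\mathcal Q$ and is the flat state at $\mathbf q^\circ$. Since $\partial S_1/\partial Q_i$ is bounded, we also get $\Delta v_1,\Delta S_1=O(h^4)$.

*Step 3: Expansion.* At a leaf, $\Delta\sigma_i=j\ell_ih^4x_i$. Equation (10) first gives $\Delta v_i=O(h^4)$, and then

$$\begin{aligned}\Delta v_i&=\Delta v_1+2h^4\ell_i\sin\phi\;x_i+O(h^5)&&(\beta_i>0),\\ C\Delta v_i&=\Delta v_1+h^4\big(2\vartheta_ix_i-1_{\{i=n\}}x_n^2\big)+O(h^5)&&(\beta_i<0).\end{aligned}\tag{14}$$

By (1b), the power that leaf $i$ delivers to bus 1 satisfies

$$\operatorname{Re}\Big(e^{-j\phi}\big(s_i-z_i|s_i|^2/v_i\big)\Big)=\frac{v_i-v_1}{\ell_i}-\operatorname{Re}(e^{-j\phi}s_i).$$

By (14), this quantity changes by $\operatorname{sgn}(\beta_i)\,h^4\sin\phi\;x_i+O(h^5)$. Equation (10) for line 1 now gives

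$$\Delta v_1=2\operatorname{Re}(e^{-j\phi}\Delta S_1)+O(h^5)=4h^4\sin^2\!\phi\;\mathbf 1^T\xi+O(h^5).$$

Substituting this and (14) into $\dot x_i=-d_i\Delta v_i/h^4$ yields (13), up to a uniform error $O(h)$. Thus (b) and (c) hold for small $h$, and $\mathbf v\to\mathbf 1$ uniformly.

By (2), a loaded leaf $i\ne n$ has $\phi-\theta_i=h\vartheta_i+O(h^3)>0$. Leaf $n$ has $\phi-\theta_n=h^2(\vartheta_n-x_n)+O(h^4)>0$. All other angles are $O(h)$. This proves (a).

Finally, $(\mathbf B^{-1})_{ik}$ is the sum of $\ell/\sin\phi$ over the lines common to the paths from $i$ and $k$ to the root. Bounding $\Lambda$ by the largest row sum,

$$\Lambda\le\frac1{\sin\phi}\left(\sum_k\frac{|s_k|}{v_k}+\max_{i\ge2}\frac{|\sigma_i|}{v_i}\right)=\frac{2\sin(\phi/2)}{\sin\phi}+O(h)=\sec(\phi/2)+O(h).\qquad\blacksquare$$

### D. Proof of Theorem 6

We use the following lemma twice.

**Lemma 9.** *Suppose $U_0$ $\varepsilon$-emulates $f$ on $\mathcal K_0$. Let $U_1,U_2,\hat\eta$ be smooth, with $U_1(x,\hat\eta(x))=U_0(x)$. Suppose that, for some $\delta_0>0$,*

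$$(\eta-\hat\eta(x))^TU_2(x,\eta)<0\qquad\text{whenever }x\in\mathcal K_0\text{ and }0<\|\eta-\hat\eta(x)\|\le\delta_0.$$

*Then for small $\delta_1$ and sufficiently large $L$, the system $\dot x=U_1$, $\dot\eta=LU_2$ $\varepsilon$-emulates $f$ on $\{x\in\mathcal K_0,\ \|\eta-\hat\eta(x)\|^2\le\delta_1^2\}$.*

*Proof.* Keep $\pi$, $\tau$ and the $g_i$, and lift $\iota$ by $\hat\eta$. For small $\delta_1$ the old inequalities persist, whatever $L$ is. On the compact set where $\|\eta-\hat\eta\|=\delta_1$, the derivative of $\|\eta-\hat\eta\|^2$ is $2L(\eta-\hat\eta)^TU_2+O(1)$. This is negative for large $L$. $\blacksquare$

*Step 1: A system of intensities.* Define

$$\psi(\rho)=\frac{\rho}{1+\rho}+\frac{\rho^2}{2(1+\rho)^2}.$$

This is an increasing diffeomorphism from $(0,\infty)$ onto $(0,3/2)$. Its inverse is unbounded on a bounded interval, so it is not a polynomial.

Consider the functions $\psi^{-1}(c_0+c^Tw)$ whose argument stays in $(0,3/2)$ on $\mathcal W$. Their span is dense in $C(\mathcal W)$, by the argument of [15]. Indeed, their derivatives in $c$ at $c=0$ lie in the closed span. Those of order $k$ are $(\psi^{-1})^{(k)}(c_0)$ times the monomials of degree $k$, and this factor is nonzero for some $c_0$. So the closed span contains every polynomial.

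Put $\rho_k=2+w_k$ for $k=1,\dots,N$. Approximate each $f_k(w)/(2+w_k)$ by a sum $\sum_l\alpha_{kl}\hat\rho_l$, where

$$\hat\rho_l=\psi^{-1}\Big(m_l+\sum_k\alpha'_{kl}\rho_k\Big).$$

From here on, $k$ ranges over $1,\dots,N$, and $l$ over a disjoint finite index set. If the approximation is close enough, the system $\dot\rho_k=\rho_k\sum_l\alpha_{kl}\hat\rho_l$ $\varepsilon$-emulates $f$ on the ball, because $f$ is admissible. By Lemma 9, for some large $\Gamma$ so does

$$\dot\rho_k=\rho_k\sum_l\alpha_{kl}\rho_l,\qquad\dot\rho_l=\Gamma\rho_l\Big(m_l+\sum_k\alpha'_{kl}\rho_k-\psi(\rho_l)\Big),\tag{15}$$

on a trap in the open positive orthant.

*Step 2: A system of resonant modes.* Choose positive frequencies $\omega_k,\omega_l$ that are linearly independent over $\mathbb Q$. Add the frequencies

$$\omega_{kl}=\omega_k+\omega_l,\qquad\omega_{ll}=2\omega_l,\qquad\omega_{lll}=3\omega_l.$$

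These are all the $\omega_\nu$. Give each a complex amplitude $Z_\nu$, and put $Y(Z)=\sum_\nu(Z_\nu+\bar Z_\nu)$.

Assign frequency $\omega_\nu$ to $Z_\nu$ and $-\omega_\nu$ to $\bar Z_\nu$. Let $H_\nu$ be the sum of the terms of $Y^2$ with total frequency $\omega_\nu$. By rational independence,

$$\begin{gathered}H_k=2\sum_lZ_{kl}\bar Z_l,\qquad H_l=2\sum_kZ_{kl}\bar Z_k+2Z_{ll}\bar Z_l+2Z_{lll}\bar Z_{ll},\\ H_{kl}=2Z_kZ_l,\qquad H_{ll}=Z_l^2+2Z_{lll}\bar Z_l,\qquad H_{lll}=2Z_lZ_{ll}.\end{gathered}$$

Consider the system

$$\dot Z_\nu=\mu_\nu Z_\nu+r_\nu H_\nu(Z)\tag{16}$$

with the following coefficients.

| $\nu$ | $k$ | $l$ | $kl$ | $ll$ | $lll$ |
|---|---|---|---|---|---|
| $\mu_\nu$ | $0$ | $\Gamma m_l/2$ | $-L$ | $-L$ | $-L$ |
| $r_\nu$ | $1/4$ | $j\Gamma/2$ | $\frac L2\big(\alpha_{kl}-\frac j2\alpha'_{kl}\big)$ | $jL/2$ | $jL/2$ |

Let $\eta=(Z_{kl},Z_{ll},Z_{lll})$, and put $\rho_k=|Z_k|^2$ and $\rho_l=|Z_l|^2$. For fixed $Z_k$ and $Z_l$, the equations for $\eta$ are affine, with equilibrium

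$$\hat Z_{kl}=\big(\alpha_{kl}-\tfrac j2\alpha'_{kl}\big)Z_kZ_l,\qquad\hat Z_{ll}=\frac{jZ_l^2}{2(1+\rho_l)},\qquad\hat Z_{lll}=-\frac{Z_l^3}{2(1+\rho_l)}.$$

Their matrix is $L$ times the sum of $-\mathbf I$ and a skew-Hermitian matrix. The sign condition of Lemma 9 therefore holds.

At this equilibrium,

$$2\hat Z_{ll}\bar Z_l+2\hat Z_{lll}\overline{\hat Z_{ll}}=j\,\psi(\rho_l)\,Z_l.$$

The remaining equations become

$$\dot Z_k=\frac{Z_k}2\sum_l\big(\alpha_{kl}-\tfrac j2\alpha'_{kl}\big)\rho_l,\qquad\dot Z_l=\frac{\Gamma Z_l}2\Big(m_l+\sum_k(\alpha'_{kl}+2j\alpha_{kl})\rho_k-\psi(\rho_l)\Big).$$

Their squared moduli obey (15) exactly. So they $\varepsilon$-emulate $f$ on the preimage of the trap of Step 1, with $\iota$ lifted by positive square roots.

By Lemma 9, for some large $L$, system (16) $\varepsilon$-emulates $f$ on a trap $\mathcal K_1$. On this trap $|Z_k|\ge1$. Its defining functions $g_i$ and the map $\pi$ are invariant under the rotations $Z_\nu\mapsto e^{j\omega_\nu t}Z_\nu$.

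Choose $\delta>0$ so that all inequalities of Definition 1 for (16) hold, with a uniform margin, when each $r_\nu$ is changed by at most $\delta$. This fixes the data in the statement.

*Step 3: Averaging.* Let $(\mathbf A,\mathbf b,\mathbf c)$ be as in the statement. The eigenvalues of $\mathbf A$ are simple, so its eigenvectors can be chosen continuously in $\kappa$. Since the residues are nonzero, the complex eigenvectors $e_\nu$ can be normalized by $\mathbf c^Te_\nu=1$. In these coordinates (7) reads

$$\dot\zeta_\nu=(j\omega_\nu+\kappa\mu_\nu)\zeta_\nu+\tilde r_\nu y^2,\qquad\dot\xi=-\boldsymbol\Sigma\xi+\mathbf b'y^2,\qquad y=Y(\zeta)+\mathbf c'^T\xi.$$

Here $\boldsymbol\Sigma$ is a fixed positive diagonal matrix, and $\mathbf b',\mathbf c'$ are bounded. The number $\tilde r_\nu$ is the residue of $G$ at $j\omega_\nu+\kappa\mu_\nu$, so $|\tilde r_\nu-r_\nu|<\delta$ for small $\kappa$.

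Substitute

$$\xi=\kappa^{3/2}\xi',\qquad\zeta_\nu=\kappa Z_\nu+\kappa^2\tilde r_\nu\sum_M\frac{M(Z)}{j(\omega_M-\omega_\nu)}.$$

The sum runs over the terms $M$ of $Y(Z)^2$ whose frequency $\omega_M$ differs from $\omega_\nu$. For small $\kappa$, this is a diffeomorphism on a fixed ball containing $\mathcal K=\mathcal K_1\times\{\|\xi'\|^2\le1\}$. It cancels the nonresonant quadratic terms and leaves, uniformly on $\mathcal K$,

$$\dot Z_\nu=j\omega_\nu Z_\nu+\kappa\big(\mu_\nu Z_\nu+\tilde r_\nu H_\nu(Z)\big)+O(\kappa^{3/2}),\qquad\dot\xi'=-\boldsymbol\Sigma\xi'+O(\kappa^{1/2}).$$

By rotation invariance, the terms $j\omega_\nu Z_\nu$ contribute nothing to the derivatives of $\pi$ and the $g_i$. After division by $\kappa$, these derivatives equal those along (16) with coefficients $\tilde r_\nu$, up to $O(\kappa^{1/2})$. Also, $\|\xi'\|^2$ strictly decreases where it equals 1.

Hence, for small $\kappa$, $\mathcal K$ is a trap on which (7) $\varepsilon$-emulates $f$, with $\tau=\kappa$ and with $\iota$ extended by $\xi'=0$. It contains no equilibrium, since $|\dot Z_k|\ge\omega_k-O(\kappa)$. In the original coordinates it lies within $O(\kappa)$ of the origin. $\blacksquare$

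## Appendix C: Proof of Corollary 5

Smale's horseshoe [19] can be taken to be a diffeomorphism of a disc that is isotopic to the identity. The disc contains a square with two disjoint closed vertical strips. Each strip is stretched horizontally across the square: its vertical sides land strictly outside on opposite sides, and its image stays strictly between the top and bottom.

The isotopy makes this map the return map of a flow that circles a solid torus once per unit time. Place the torus in the interior of $\mathcal W\subset\mathbb R^3$, and extend the flow to an admissible field $f$.

Let a network $\varepsilon$-realize $f$. Interpolate the sequence $w[t]$ of Lemma 1 linearly, with time step $\gamma\tau$. For small $\gamma$, the resulting curve satisfies $\|\dot w-f(w)\|<2\varepsilon$ and depends continuously on $\mathbf q[0]$.

If $\varepsilon$ is small, such a curve through a point of the square returns transversally to the disc within time 2. The return point is uniformly close to the horseshoe image of that point, and it depends continuously on $\mathbf q[0]$.

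Take as initial conditions the image under $\iota$ of a horizontal segment across the square. Suppose that the $k$th returns of some subsegment form a path across the square. This path has one subpath crossing each strip. By the intermediate value theorem, the next returns of each subpath again contain a path across the square. By induction, every binary word of length $k$ occurs as the sequence of strips visited.

Two curves that remain sufficiently close up to time $2k$ have close return points, and hence the same word. The required closeness does not depend on $k$. Since $\pi$ is uniformly continuous on $\mathcal K$, there are $2^k$ trajectories of (3) that separate pairwise by a fixed distance within $\lceil2k/(\gamma\tau)\rceil$ steps. The topological entropy is therefore at least $\frac12\gamma\tau\log2>0$. $\blacksquare$
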